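\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{A Square-Root Law for Oversampled Wiener Phase Noise\\ Channels with Many Transmit Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Wiener phase noise channel is considered in which $K$ transmitters, with independent oscillators of equal positive linewidth, send synchronous rectangular pulses to one receiver.
Suppose the number of samples per symbol is at least the square root of the signal-to-noise ratio (SNR).
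For one receive antenna and nonzero gains, the capacity pre-log is shown to lie between $\sqrt K/32$ and $29\sqrt K$.
It is thus unbounded in $K$, whereas the pre-log without phase noise is 1.
For a fixed number $N$ of receive antennas and almost all gains, the pre-log is of order $K^{1-1/(2N)}$.
The upper bound holds for all cooperating inputs under an average power constraint, even if the entire output waveform is observed.
The lower bound is achieved by independent amplitude modulation, and it also holds for band-limited raised-cosine pulses.
\end{abstract}

\section{Introduction}
The phase of a free-running oscillator drifts like a Wiener process \cite{Demir}.
When several transmitters share a channel, as in an uplink or a distributed antenna array, each has its own oscillator.
The receiver then observes a sum of signals that rotate independently.

For \emph{symbol-rate} models, such phase noise reduces the capacity pre-log.
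Lapidoth found the pre-log $1/2$ for a single link \cite{Lapidoth}.
The pre-log remains $1/2$ for any number of transmit oscillators and one receive antenna \cite{Khanzadi}.
It is $\min(K,N)/2$ for a generic channel with $K$ transmit oscillators, $N$ receive antennas and no receiver phase noise \cite{Yang}.

Ghozlan and Kramer showed that \emph{oversampling} raises the pre-log of a single link with rectangular pulses to at least $3/4$ if the number of samples per symbol grows as the square root of the signal-to-noise ratio (SNR) \cite{GK14,GK17}.
Their phase modulation result ignores the filtering that precedes the sampler, and Barletta and Kramer removed this simplification \cite{BK15}.
Barletta and Rini gave the matching upper bound for the simplified model \cite{BR17} and studied linewidths that scale with the SNR \cite{BR20}.
Oversampling also increases the pre-log of block-fading channels \cite{Dorpinghaus}.
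In all of these results, oversampling recovers part of what is lost by not knowing the channel.

We study the oversampled model with $K$ transmit oscillators and $N$ receive antennas.
Without phase noise its pre-log is at most $N$.
We show that with phase noise, for fixed $N$, generic gains and the sampling rate of \cite{GK14}, the pre-log is of order $K^{1-1/(2N)}$.
Hence a single antenna can resolve arbitrarily many degrees of freedom, although all transmitters use the same pulse at the same time.
The reason is that the quadratic variation of the output reveals the second moments of the $K$ received points, the quadratic variation of these moments reveals moments of degree up to four, and so on.
Each step doubles the degree and halves the SNR exponent of the accuracy.
Moments of degree about $K^{1/(2N)}$ locate the points, so each transmitter obtains a pre-log of order $K^{-1/(2N)}$.
The harder part is to show that no choice of powers, constellations or receiver improves this order.

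Several tools come from other fields.
The first step of our receiver is a form of pre-averaging for volatility estimation in noise \cite{Gloter,Jacod}, and the second resembles volatility-of-volatility estimation \cite{Vetter}.
The upper bound uses a reweighting that reduces leverage scores, as in \cite{Cohen}, and a coupling by a feedback drift, as in \cite{Hairer}.

Section \ref{sec:model} describes the model.
Sections \ref{sec:lower} and \ref{sec:upper} prove the lower and upper bounds, and Section \ref{sec:conc} concludes.

\section{Channel Model}
\label{sec:model}
We write $j=\sqrt{-1}$, $^*$ for the complex conjugate, $^T$ for the transpose, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.
The symbol interval is 1.
Transmitter $k$ has a fixed, known gain $h_k\in\C^N$ and sends $X_{k,i}$ during $[i-1,i)$.
The received waveform is
\begin{align}
Y(t)=r(t)+W(t),\qquad
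r(t)=e^{j\Theta_0(t)}\sum_{k=1}^K h_k\,X_{k,\lfloor t\rfloor+1}\,e^{j\Theta_k(t)}
\label{eq:wave}
\end{align}
where $W$ is circularly-symmetric white Gaussian noise in $\C^N$ with unit spectral density.
The phases are independent Wiener processes with uniform initial values.
Their increments have variance $\sigma^2=2\pi\beta>0$ per unit time for $k\ge1$, and $\sigma_0^2\ge0$ for the receiver phase $\Theta_0$.
The inputs, phases and noise are independent.

We treat three receivers. The first observes the waveform (\ref{eq:wave}).
The other two take $L$ samples per symbol, with and without the filtering effect, as in \cite{GK14}:
\begin{align}
Y_l^{\textsf{full}}=\int_{(l-1)\Delta}^{l\Delta}r(t)\,dt+W_l,
\qquad
Y_l=\Delta\, r((l-1)\Delta)+W_l
\label{eq:samples}
\end{align}
where $\Delta=1/L$ and $W_l$ is the integral of $W$ over the $l$-th sample interval.
Let $\Y_i$ be what the receiver observes during symbol $i$, and let $X^n$ collect the first $n$ symbols of all transmitters. The capacity is
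\begin{align}
C(\SNR)=\limsup_{n\to\infty}\frac1n\sup I(X^n;\Y^n)
\end{align}
where the supremum is over all joint input distributions with $\frac1n\sum_i\E|X_{k,i}|^2\le\SNR$ for every $k$.
Thus the transmitters may cooperate.
Let $\underline d$ and $\overline d$ be the lower and upper limits of $C(\SNR)/\log\SNR$ as $\SNR\to\infty$, with $K$, $N$, the gains and the linewidths fixed.

\section{Lower Bound on Capacity}
\label{sec:lower}
Let $m_0$ be the integer with
\begin{align}
NK^{1/(2N)}\le 2^{m_0}<2NK^{1/(2N)}.
\label{eq:m0}
\end{align}
Call the points $w_1,\dots,w_K\in\C^N$ \emph{interpolable} if there are polynomials $\chi_k$, of degree less than $2^{m_0}$ in $w$ and also in $w^*$, with $\chi_k(w_k)=1$ and $\chi_k(w_i)=0$ for $i\ne k$.
The number of such monomials is
$\binom{2^{m_0}-1+N}{N}^2\ge(2^{m_0}/N)^{2N}\ge K$,
and they are linearly independent functions.
Some $K\times K$ minor of their evaluation matrix is therefore a nonzero polynomial, so almost all $K$-tuples are interpolable.

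Call the gains \emph{generic} if they are nonzero and $h_1x_1,\dots,h_Kx_K$ are interpolable for some $x\in\C^K$, and hence for almost every $x$.
Almost all gains are generic. For $N=1$, all nonzero gains are generic.

\begin{theorem}
\label{thm:lower}
Let the gains be generic and $L\ge\SNR^\alpha$ with $0<\alpha\le1/2$. Then both receivers in (\ref{eq:samples}) satisfy
\begin{align}
\underline d\ \ge\ \frac{\alpha}{16N}\,K^{1-1/(2N)}.
\label{eq:lower}
\end{align}
This is achieved by $X_{k,i}=\sqrt{\SNR}\,a_{k,i}$ with all $a_{k,i}$ independent and uniform on $[1/2,1]$.
The bound also holds if the rectangular pulse is replaced by a band-limited raised-cosine pulse with positive roll-off.
\end{theorem}

By data processing, (\ref{eq:lower}) holds with $\alpha=1/2$ for the waveform receiver.
The rest of this section proves the theorem.

\subsection{Estimating Moments}
Consider one symbol and shift its start to time 0.
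Define the state $z=(z_1,\dots,z_K)$ by $z_k(t)=h_ka_ke^{j(\Theta_0(t)+\Theta_k(t))}$, so that $r=\sqrt\SNR\sum_kz_k$.
The state is a time-homogeneous Markov process with constant $|z_k|$, and it can be started anywhere in $\C^{NK}$.
A random variable is $O_*(x)$ if each of its $L^s$ norms, $s<\infty$, is $O(x)$, uniformly for initial states in bounded sets.

Let $\tau_0$ be a multiple of $\Delta$ between $\SNR^{-\alpha}$ and $2\,\SNR^{-\alpha}$, and define
\begin{align}
\ell_m=\tau_m\lceil\log\SNR\rceil,\qquad n_m=\lceil\ell_m^{-1/2}\rceil,\qquad \tau_{m+1}=2n_m\ell_m .
\end{align}
Then $\tau_m=\SNR^{-\alpha2^{-m}+o(1)}$ and $1/n_m\le\sqrt{\ell_m}\le\tau_{m+1}$.
We say that a polynomial $U$ in $(z,z^*)$ has \emph{level} $m$ if
\begin{align}
\hat U_0=\tilde U(z(0))+O_*(\sqrt{\tau_m})
\label{eq:level}
\end{align}
for some $\hat U_0$ and $\tilde U$ of the following kind. Both may depend on the SNR.
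\begin{itemize}
\item $\hat U_0$ is a polynomial of bounded degree in the samples from $[0,\tau_m)$ and their conjugates. We write $\hat U_t$ for the same statistic computed from $[t,t+\tau_m)$.
\item $\tilde U$ is a polynomial of bounded degree whose coefficients converge to those of $U$ as $\SNR\to\infty$.
\end{itemize}
No rate of convergence of $\tilde U$ is needed, because the receiver knows $\tilde U$.
The polynomials of level $m$ form an algebra that is closed under conjugation, and they also have level $m+1$.
The components of $\sum_kz_k$ have level 0. To see this, add the samples from $[0,\tau_0)$ and divide by $\tau_0\sqrt\SNR$. The noise then has variance $1/(\tau_0\SNR)\le\tau_0$.

Let $\partial_k$ be the derivative with respect to a phase rotation of $z_k$.
The covariation rate of $U(z(t))$ and $V(z(t))$ is
\begin{align}
\Gamma(U,V)=\sigma^2\sum_k\partial_kU\,\partial_kV+\sigma_0^2\Big(\sum_k\partial_kU\Big)\Big(\sum_k\partial_kV\Big).
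\end{align}

\begin{lemma}
\label{lem:level}
If $U$ and $V$ have level $m$, then $F=\Gamma(U,V)$ has level $m+1$.
\end{lemma}
\begin{IEEEproof}
Write $\ell=\ell_m$ and define
\begin{align}
Q_t=\frac{(\hat U_{t+\ell}-\hat U_t)(\hat V_{t+\ell}-\hat V_t)}{\ell},\qquad
\hat F_0=\frac1{n_m}\sum_{i=0}^{n_m-1}Q_{2i\ell},\qquad
\tilde F(z)=\E[Q_0\,|\,z(0)=z].
\end{align}
The samples are affine in $z(0)$, so $\tilde F$ is a polynomial of bounded degree.
By (\ref{eq:level}), $\hat U_\ell-\hat U_0$ is within $O_*(\sqrt{\tau_m})$ of $\tilde U(z(\ell))-\tilde U(z(0))=O_*(\sqrt\ell)$, and likewise for $V$.
Thus $Q_0=O_*(1)$, and It\^o's formula gives
$\tilde F=\Gamma(\tilde U,\tilde V)+O(\sqrt{\tau_m/\ell}+\sqrt\ell)$ on bounded sets.
Hence the coefficients of $\tilde F$ converge to those of $F$.

The terms $Q_{2i\ell}-\tilde F(z(2i\ell))$ are martingale differences of size $O_*(1)$.
By Burkholder's inequality their average is $O_*(n_m^{-1/2})=O_*(\sqrt{\tau_{m+1}})$.
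Finally, $\tilde F(z(2i\ell))-\tilde F(z(0))=O_*(\sqrt{\tau_{m+1}})$ for $i<n_m$.
\end{IEEEproof}

For multi-indices $p,q$ with total degrees $|p|,|q|$, define the moments $\mu_{p,q}=\sum_kz_k^p(z_k^*)^q$. We have
\begin{align}
\Gamma(\mu_{p,q},\mu_{p',q'})=-(|p|-|q|)(|p'|-|q'|)\big(\sigma^2\mu_{p+p',q+q'}+\sigma_0^2\,\mu_{p,q}\,\mu_{p',q'}\big).
\end{align}
Splitting $p$ into two nearly equal parts shows by induction that $\mu_{p,0}$ has level $m$ if $|p|\le2^m$.
Pairing $\mu_{p,0}$ with $\mu_{0,q}$ shows that $\mu_{p,q}$ has level $m+1$ if $|p|,|q|\le2^m$.
Therefore the vector $\mu$ of all moments with $|p|,|q|\le2^{m_0+1}$ has level $m_0+2$.

\subsection{Recovering the Amplitudes}
The initial phases are uniform, so $z_1(0),\dots,z_K(0)$ are almost surely interpolable.
At such a state, let $f(w)$ be a component of $\chi_k(w)^2(w-z_k(0))$.
Then $\sum_if(z_i)$ is a linear combination of the entries of $\mu$, and its derivative in a direction $\xi\in\C^{NK}$ is the corresponding component of $\xi_k$.
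Hence the derivative of $\mu$ is injective at this state.

Fix $\delta>0$. Choose finitely many small closed balls, centered at such states, whose union contains $z(0)$ with probability at least $1-\delta$.
Since $\tilde\mu\to\mu$ together with its derivatives, the balls can be chosen so that
$|\tilde\mu(z)-\tilde\mu(z')|\ge c|z-z'|$ on each ball, for some $c>0$ and all large SNR.
Let $\eta=\sqrt{\tau_{m_0+2}}\,\log\SNR$.
Given the index of a ball containing $z(0)$, minimizing $|\tilde\mu(z)-\hat\mu_0|$ over that ball yields every $a_k=|z_k|/|h_k|$ to within $\eta$.
The overall failure probability is at most $\delta+o(1)$, and the index has bounded entropy.
Thus
\begin{align}
\frac1nI(X^n;\Y^n)
\stackrel{(a)}{\ge}\frac1n\sum_{i=1}^n\sum_{k=1}^KI(\lfloor a_{k,i}/\eta\rfloor;\Y_i)
\stackrel{(b)}{\ge}K(1-\delta-o(1))\log\frac1\eta
\end{align}
where $(a)$ uses the independence of the symbols and $(b)$ is Fano's inequality for a list of bounded size.
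Letting $\delta\to0$ gives $\underline d\ge K\alpha2^{-m_0-3}$, and (\ref{eq:m0}) gives (\ref{eq:lower}).

\subsection{Band-limited Pulses}
Let transmitter $k$ send $\sqrt\SNR\,a_k(t)$, where $a_k(t)=c'\sum_ia_{k,i}\,g_{\rm rc}(t-i+1)$ and $g_{\rm rc}$ is the raised-cosine pulse.
Choose the constant $c'>0$ so that $|a_k(t)|\le1$.
The functions $a_k(t)$ are uniformly Lipschitz, and $a_k(i-1)=c'a_{k,i}$.

Condition on the symbols. Let a superscript $[s]$ denote the value that a statistic would take if the amplitudes were frozen at their values at time $s$.
We claim that every level-$m$ statistic built above satisfies
\begin{align}
\hat U_t-\hat U_t^{[s]}=O_*(\tau_m+|t-s|).
\label{eq:frozen}
\end{align}
This is clear for the sample sums, and it is preserved by sums and products.
In Lemma \ref{lem:level}, freezing at time $t$ changes each factor in the numerator of $Q_t$ by $O_*(\ell)$.
Hence $Q_t-Q_t^{[t]}=O_*(\sqrt\ell)=O_*(\tau_{m+1})$.
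Moreover, $Q_t^{[s]}$ is a polynomial of bounded degree in the frozen amplitudes and is $O_*(1)$ on bounded sets, so its coefficients are $O_*(1)$.
Thus $Q_t^{[t]}-Q_t^{[s]}=O_*(|t-s|)$, and averaging proves (\ref{eq:frozen}) at level $m+1$.

Taking $s=t$ shows that (\ref{eq:level}) still holds at the symbol instants, so the argument of the previous subsection applies.
This proves Theorem \ref{thm:lower}.

\section{Upper Bound on Capacity}
\label{sec:upper}
\begin{theorem}
\label{thm:upper}
For rectangular pulses, all gains, all three receivers and any $L=L(\SNR)$, we have
\begin{align}
\overline d\ \le\ 29N\,K^{1-1/(2N)}.
\end{align}
\end{theorem}
Together with Theorem \ref{thm:lower}, this gives our main result. For rectangular pulses and generic gains, with $L\ge\sqrt\SNR$ or the waveform receiver,
\begin{align}
\frac{1}{32N}K^{1-1/(2N)}\le\underline d\le\overline d\le29N\,K^{1-1/(2N)}.
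\end{align}

The proof follows this plan.
\begin{enumerate}
\item We split the transmitters into groups $T_0,\dots,T_M$, so that the phases in $T_m$ can steer the moments of degree up to $2^m$ of the later groups.
The amplitudes may be nearly equal or may differ by powers of the SNR, so the groups and the scaling of the moments must adapt to them.
\item We describe the inputs in $T_m$ with accuracy about $\SNR^{-2^{-m-1}}$, and a few of their moments more accurately.
\item We show by a coupling that inputs with the same description typically produce almost the same output distribution.
\end{enumerate}

Fix an integer $M\ge0$, $\gamma\in(1,2)$ and $\delta>0$. Define
\begin{align}
S=\SNR\log\SNR,\qquad \eps_m=S^{-\gamma^{-m-1}},\qquad \nu=\eps_{M+1}^{1-\gamma/2},\qquad r_m=\binom{2^m+2N}{2N}.
\end{align}
The accuracies $\eps_m$ increase with $m$, and for $m\le M$ we have
\begin{align}
\sqrt S\,\eps_0\to0,\qquad \eps_{m+1}^2\le\nu^2\eps_m,\qquad \eps_m\le\nu^2 .
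\label{eq:scales}
\end{align}
A vector-valued polynomial of degree at most $2^m$ on $\C^N=\R^{2N}$ takes its values in a subspace of dimension at most $r_m$.

All bounds below are for large $S$ and are uniform in the input.
The constants in $O(\cdot)$ may depend on the channel parameters and on $M,\gamma,\delta$.
We write $x\lesssim y$ if $x\le y(\log S)^{O(1)}$.

\subsection{Reduction to One Symbol}
The samples $Y_l^{\textsf{full}}$ are functions of the waveform, so it suffices to treat the other two receivers.
We reveal $\Theta_0$ to them, which amounts to setting $\Theta_0=0$.
Let $Z_i=(X_{k,i}e^{j\Theta_k(i-1)})_{k=1}^K$.
Given $Z_i$, the output $\Y_i$ is independent of $(X^n,\Y^{i-1})$, so
\begin{align}
I(X^n;\Y^n)=\sum_iI(X^n;\Y_i|\Y^{i-1})\le\sum_iI(Z_i;\Y_i).
\end{align}
By concavity it suffices to bound $I(Z;\Y)$ for one symbol, where $\E|Z|^2\le K\,\SNR$ and the phases of $Z$ are independent, uniform and independent of its amplitudes.

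Given the phase increments, the channel is linear and Gaussian with bounded gain. Hence
\begin{align}
I(Z;\Y\,|\,Z\in\mathcal A)\le K\log\big(1+O(1)\,\E[\,|Z-\zeta|^2\,|\,Z\in\mathcal A]\big)
\label{eq:gauss}
\end{align}
for any set $\mathcal A$ and point $\zeta$.
The event $|Z|^2>S$ has probability at most $K/\log\SNR$, so by (\ref{eq:gauss}) discarding it costs $O(1)$.
We may therefore assume $Z_k=\sqrt S\,a_ke^{j\theta_k(0)}$ with $a_k\in[0,1]$.
After rescaling time, the noiseless output is
\begin{align}
\sqrt S\sum_kz_k(t),\qquad z_k(t)=h_ka_ke^{j\theta_k(t)},\qquad 0\le t\le\sigma^2
\end{align}
where $\theta$ is a standard Brownian motion and $\theta(0)$ is uniform on $[0,2\pi)^K$ given the amplitudes.

\subsection{Grouping the Transmitters}
A bar denotes the average over a phase rotation and a dot denotes the derivative with respect to it.
For example, $\dot q(w)=\frac{d}{d\phi}q(we^{j\phi})|_{\phi=0}$.

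\begin{lemma}
\label{lem:spread}
Fix integers $n,d,r,b$. There is a finite $\kappa$ with the following property.
Let $E\succeq0$ be a $d\times d$ matrix and let $c_1,\dots,c_n$ be $\R^d$-valued trigonometric polynomials of degree at most $b$ with
\begin{align}
E^2+\sum_k\overline{c_kc_k^T}=I,\qquad \overline{|c_k|^2}\le\frac12,\qquad \operatorname{rank}(I-E^2)\le r.
\label{eq:family}
\end{align}
Then there is a set $T$ of at most $2r$ indices such that, with probability at least $1-\delta$,
\begin{align}
E^2+\sum_{k\in T}c_k(\theta_k(t))\,c_k(\theta_k(t))^T\succeq I/\kappa\qquad\text{for all }t\in[0,\sigma^2].
\label{eq:spread}
\end{align}
\end{lemma}
\begin{IEEEproof}
The tuples satisfying (\ref{eq:family}) form a compact set.
If $(T,\kappa)$ works for one tuple, then $(T,2\kappa)$ works in a neighborhood of it.
It thus suffices to find, for a single tuple, a set $T$ for which the matrix in (\ref{eq:spread}) is almost surely nonsingular at all times.

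Let $V=\ker E$ and $v=\dim V\le r$, and let $\pi_V$ be the projection onto $V$. If $v=0$, take $T=\emptyset$.
Otherwise, for a set $J$ of indices, let $U$ consist of the vectors in $V$ that are orthogonal to $c_k(\phi)$ for all $k\in J$ and all $\phi$.
Taking the trace of the identity in (\ref{eq:family}) over $U$ gives
\begin{align}
\dim U=\sum_{k\notin J}\overline{|\pi_Uc_k|^2}\le(n-|J|)/2.
\label{eq:hall}
\end{align}

We use Rado's theorem in its defect form \cite{Rado,Oxley}.
It states that the largest number of linearly independent vectors that can be picked from sets $\mathcal A_1,\dots,\mathcal A_n$, at most one from each, is
$\min_J\{\dim\operatorname{span}\bigcup_{k\in J}\mathcal A_k+n-|J|\}$.
Let $\mathcal A_k\subset V\oplus V$ consist of all vectors $(\pi_Vc_k(\phi),0)$ and $(0,\pi_Vc_k(\phi))$.
The expression in braces equals $2(v-\dim U)+n-|J|$, which is at least $2v$ by (\ref{eq:hall}).
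So there are disjoint sets $T',T''$ of size $v$ for which $\det[\pi_Vc_k(\theta_k)]_{k\in T'}$ and $\det[\pi_Vc_k(\theta_k)]_{k\in T''}$ are not identically zero.

Take $T=T'\cup T''$. The matrix in (\ref{eq:spread}) is singular only where both determinants vanish.
At every zero of a nonzero analytic function, some derivative (possibly of order zero) vanishes and has nonzero gradient.
Its zero set therefore lies in countably many smooth hypersurfaces.
The two determinants depend on disjoint variables, so their common zeros lie in countably many smooth submanifolds of codimension two.
Such manifolds have zero capacity, and Brownian motion with an absolutely continuous starting point almost surely misses them \cite[Ch.~8]{MP}.
\end{IEEEproof}

We now define the groups from the amplitudes.
Let $\mathcal C_k=\{h_ka_ke^{j\phi}:\phi\in\R\}$ be the circle of transmitter $k$.
Start with $B_0=\{1,\dots,K\}$ and $q_0(w)=w\in\R^{2N}$.
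At stage $m<M$ we have a set $B_m$ and a polynomial $q_m:\C^N\to\R^{d_m}$ of degree at most $2^m$ that is $O(1)$ on $\mathcal C_k$ for $k\in B_m$.

Let $G_k$ be the average of $\dot q_m\dot q_m^T$ on $\mathcal C_k$.
Choose the lexicographically first weights $t_k\in(0,1]$ that minimize
\begin{align}
\log\det\Sigma_m-\frac12\sum_{k\in B_m}\log t_k,\qquad \Sigma_m=\eps_m^2I+\sum_{k\in B_m}t_kG_k .
\end{align}
A minimizer exists because the objective diverges if any $t_k\to0$.
The optimality conditions are
\begin{align}
t_k\tr(\Sigma_m^{-1}G_k)\le1/2,\quad\text{with equality if }t_k<1 .
\label{eq:kkt}
\end{align}
The left sides sum to at most $\operatorname{rank}\sum_kt_kG_k\le r_m$, so at most $2r_m$ weights are less than 1.

Put $s_k=t_k^{-1/2}$. Lemma \ref{lem:spread} applies with $r=r_m$ and
\begin{align}
E=\eps_m\Sigma_m^{-1/2},\qquad c_k(\phi)=\Sigma_m^{-1/2}\,\dot q_m(h_ka_ke^{j\phi})/s_k .
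\end{align}
Let $T_m$ consist of the set given by the lemma and all $k$ with $t_k<1$, and let $B_{m+1}=B_m\setminus T_m$.
Then $|T_m|\le4r_m$. We use one value of $\kappa$ for all stages.

The matrix $\Sigma_m-\eps_m^2I$ is bounded. It lies in a space of symmetric matrices that is determined by $q_m$ and has dimension at most $r_{m+1}$.
Using a net of size $O(\eps_m^{-2r_{m+1}})$ that depends only on $q_m$, round $\Sigma_m$ to $\hat\Sigma_m$ with error at most $\eps_m^2/2$.
Then $\frac12\Sigma_m\preceq\hat\Sigma_m\preceq\frac32\Sigma_m$. Define
\begin{align}
u_m=\hat\Sigma_m^{-1/2}(q_m-\bar q_m),\qquad q_{m+1}=(u_m,\ \dot u_m\dot u_m^T).
\label{eq:features}
\end{align}
On $\mathcal C_k$, the function $u_m$ is a zero-mean trigonometric polynomial of bounded degree, and (\ref{eq:kkt}) gives $\overline{|\dot u_m|^2}\le s_k^2$. Therefore
\begin{align}
\text{$u_m$ and its first three phase derivatives on $\mathcal C_k$ are }
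\begin{cases}O(s_k),&k\in T_m\\ O(1),&k\in B_{m+1}.\end{cases}
\label{eq:sizes}
\end{align}
In particular $q_{m+1}$ is bounded as required, and the recursion continues. Finally, set $T_M=B_M$.

If $\Pi$ selects the first block of $q_m$ for $1\le m<M$, then
\begin{align}
u_{m-1}=A_mu_m,\qquad A_m=\Pi\hat\Sigma_m^{1/2},\qquad \|A_m\|=O(1).
\label{eq:nested}
\end{align}

\subsection{A Short Description of the Input}
The \emph{description} $\cD$ of $Z$ consists of the following items.
\begin{enumerate}
\item[D1)] The groups and the matrices $\hat\Sigma_m$. These determine all $q_m$ and $u_m$.
\item[D2)] For $m<g\le M$, a cell of diameter $\eps_m/2$ that contains $\sum_{k\in T_g}(u_m,\bar q_m)(z_k(0))$.
\item[D3)] For $g\le M$, a cell of diameter $\eps_g/2$ that contains $(\theta_k(0))_{k\in T_g}$.
\item[D4)] For $g\le M$ and $k\in T_g$, the Fourier coefficients of $\phi\mapsto q_g(h_ka_ke^{j\phi})$, rounded to a grid of step $\eps_g$.
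\end{enumerate}
The cells come from partitions that depend only on D1.
The vector in D2 is bounded and lies in a known subspace of dimension at most $r_m$, so it needs $O(\eps_m^{-r_m})$ cells.
The coefficients in D4 are bounded, and they are known polynomials of bounded degree in the scalar $a_k$.
Each crosses a given grid level a bounded number of times, so D4 takes $O(1/\eps_g)$ values per transmitter. Hence
\begin{align}
H(\cD)\le\sum_{m<M}2r_{m+1}\log\frac1{\eps_m}+\sum_{g\le M}\Big(\sum_{m<g}r_m\log\frac1{\eps_m}+2|T_g|\log\frac1{\eps_g}\Big)+O(1).
\label{eq:count}
\end{align}

Let $\omega(Z)$ be the probability, given $Z$, that (\ref{eq:spread}) fails at some stage.
The groups depend only on the amplitudes, so $\E[\omega(Z)]\le M\delta$.

\begin{lemma}
\label{lem:couple}
If $Z$ and $Z'$ have the same description, then the total variation distance between their output distributions is at most $(M+1)\,\omega(Z)+o(1)$.
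\end{lemma}

We first deduce Theorem \ref{thm:upper}.
Fix one representative input for each description, and let $\Y'$ be the output for the representative of $\cD$.
By Lemma \ref{lem:couple}, we can couple the outputs given $Z$ so that $\Pr[\Y\ne\Y']\le\delta'=M(M+1)\delta+o(1)$.
Let $\hat Z$ be $Z$ with its real and imaginary parts rounded to integers. It takes $O(S^K)$ values. We have
\begin{align}
I(Z;\Y)&\stackrel{(a)}{\le}H(\cD)+I(\hat Z;\Y|\cD)+O(1)\nonumber\\
&\stackrel{(b)}{\le}H(\cD)+I(\hat Z;\Y'|\cD)+\delta'K\log S+O(1)
\end{align}
where $(a)$ uses (\ref{eq:gauss}) to bound $I(Z;\Y|\hat Z,\cD)$, and $(b)$ follows by revealing $\Y'$ and the indicator of $\Y\ne\Y'$.
The term $I(\hat Z;\Y'|\cD)$ is zero.

Now use (\ref{eq:count}) and let $\SNR\to\infty$, then $\delta\to0$ and $\gamma\to2$. This gives
\begin{align}
\overline d\le\sum_{m<M}(r_{m+1}+4r_m)2^{-m}+\sum_{g\le M}\sum_{m<g}r_m2^{-m-1}+K2^{-M}.
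\end{align}
Put $b=2^{2N-1}\ge2$. Since $r_m\le(2N+1)2^{2Nm}$, the first sum is at most $(2N+1)\frac{2b+4}{b-1}b^M\le8(2N+1)b^M$.
The double sum is at most $(2N+1)b^M$.
Choosing $M=\lfloor(\log_2K)/(2N)\rfloor$ yields $\overline d\le(18N+11)K^{1-1/(2N)}$, which implies the theorem.

\subsection{Proof of Lemma \ref{lem:couple}}
Change $Z$ into $Z'$ one group at a time, in the order $T_M,\dots,T_0$.
When $T_g$ is changed, the earlier groups still have their values from $Z$.
The later groups add independent signals with the same distribution to both outputs, so deleting them cannot decrease the distance.
It thus suffices to prove the bound $\omega(Z)+o(1)$ for two systems that consist of $T_0,\dots,T_g$ and differ only in $T_g$.
Primes mark the second system.

For each $m<g$, add a set $V_m$ of $d_m$ auxiliary phases. They start at zero and do not affect the output.
Let $\cH_m=T_m\cup V_m$ for $m<g$, let $\cH_g=T_g$, and let $\cB_m=\cH_m\cup\dots\cup\cH_g$.
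Let $D\succeq I$ be the diagonal matrix whose entry for $k\in T_m$, $m<g$, is the number $s_k$ from stage $m$. Its other entries are 1.

Let $\theta$ be a standard Brownian motion on all coordinates. We drive the second system by
\begin{align}
d\theta'=P^Td\theta+v\,dt
\label{eq:sde}
\end{align}
where the orthogonal matrix $P$ and the small drift $v$ are functions of $(\theta,\theta')$ that we choose below.
For $m<g$ define
\begin{align}
F_m(\theta)=\sum_{k\in T_m\cup\dots\cup T_g}u_m(z_k)+\eps_m\hat\Sigma_m^{-1/2}\theta_{V_m},\qquad e_m=F_m'(\theta')-F_m(\theta).
\end{align}
Let $\psi=\theta'-\theta$ and $e_g=\psi_{T_g}$. For $m<g$, let $y_m$ be $D\psi$ with the entries outside $\cH_m$ set to zero.

Let $J_m$ be the matrix whose $k$-th row is $(\partial F_m/\partial\theta_k)^T$.
Write $J_m=J_m^H+J_m^B$, where the two parts hold the rows in $\cH_m$ and in $\cB_{m+1}$, and put $\tilde J_m=D^{-1}J_m^H$.
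By (\ref{eq:sizes}) and $\hat\Sigma_m\succeq\frac12\eps_m^2I$, the matrices $\tilde J_m$ and $J_m^B$ are bounded. It\^o's formula gives
\begin{align}
de_m=(PJ_m'-J_m)^Td\theta+(J_m'^Tv+\iota_m)\,dt,\qquad
\iota_m=\frac12\sum_{k\in T_m\cup\dots\cup T_g}\big[\ddot u_m(z_k')-\ddot u_m(z_k)\big].
\label{eq:ito}
\end{align}

With $\Lambda_m=(\log S)^{g-m}$, we work in the region
\begin{align}
|e_m|\le\eps_m\quad(m\le g),\qquad |y_m|\le\Lambda_m\eps_{m+1}\quad(m<g),\qquad \tilde J_m^T\tilde J_m\succeq\frac{I}{2\kappa}\quad(m<g).
\label{eq:region}
\end{align}
Initially $y_m=0$, and $|e_m|\le\eps_m/2$ by D2 and D3.
The last condition involves only $\theta$.
Since (\ref{eq:spread}) implies $\tilde J_m^T\tilde J_m\succeq2I/(3\kappa)$, it holds strictly at all times, except with probability at most $\omega(Z)$.
Steps 1--3 take place in the region (\ref{eq:region}).

\emph{Step 1: Matching the moments.}
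We claim that for $m\le g$,
\begin{align}
\rho_m\equiv\sum_{k\in T_m\cup\dots\cup T_g}\big[q_m(z_k')-q_m(z_k)\big]=O(\eps_m).
\label{eq:rho}
\end{align}
For $m=g$ this follows from D4 and $|e_g|\le\eps_g$. For $m<g$, (\ref{eq:features}) gives
\begin{align}
\rho_m=\hat\Sigma_m^{1/2}e_m-\eps_m\psi_{V_m}+\sum_{k\in T_g}\big[\bar q_m(z_k')-\bar q_m(z_k)\big].
\end{align}
The last sum is constant in time and has norm at most $\eps_m/2$ by D2, which proves the claim.
For $m<g$, the second block of $\rho_{m+1}$ is
\begin{align}
\Gamma_m\equiv(J_m'^B)^TJ_m'^B-(J_m^B)^TJ_m^B=O(\eps_{m+1}).
\label{eq:gram}
\end{align}

By D4 and (\ref{eq:nested}), $\dot u_m$ and $\ddot u_m$ differ by $O(\eps_g)$ between $z_k$ and $z_k'$ for $k\in T_g$.
Together with (\ref{eq:sizes}), this gives
\begin{align}
\|J_m'^H-J_m^H\|=O(|y_m|)\lesssim\eps_{m+1},\qquad |\iota_m|\lesssim\eps_g .
\label{eq:small}
\end{align}

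\emph{Step 2: The rotation.}
We choose $P$ so that the noise in (\ref{eq:ito}) is small.
For $m=g-1,\dots,0$ we construct an antisymmetric matrix $\Omega_m$ supported on $\cB_m\times\cB_m$.
We set $P_g=I$, $P_m=e^{\Omega_m}P_{m+1}$ and $P=P_0$.
The induction hypothesis is
\begin{align}
\|DR_m\|\lesssim\eps_{m+2},\qquad R_m\equiv P_{m+1}J_m'^B-J_m^B .
\label{eq:hyp}
\end{align}
It holds for $m=g-1$, since $R_{g-1}$ is $O(\eps_g)$ and is supported on the rows $T_g$.

Assume (\ref{eq:hyp}) and drop the index $m$ where it is clear.
Let $\Xi=(\tilde J^T\tilde J)^{-1}\tilde J^TD^{-1}$. Then $\Xi J=I$, and $\Xi$ and $D\Xi^T$ are bounded. Define
\begin{align}
\Omega=\Xi^TR^T-R\,\Xi+\Xi^TQ\,\Xi,\qquad Q=\tfrac12\big((J^B)^TR-R^TJ^B\big).
\end{align}
This matrix is antisymmetric, has the required support, and satisfies
\begin{align}
\|\Omega_mD\|=\|D\Omega_m\|\lesssim\eps_{m+2}.
\label{eq:omega}
\end{align}
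The matrix $R$ is supported on the rows $\cB_{m+1}$, so $R^TJ=R^TJ^B$.
Since $P_{m+1}$ is orthogonal, we also have $\Gamma_m=R^TJ^B+(J^B)^TR+R^TR$. Therefore
\begin{align}
\Omega J=-R+\tfrac12\Xi^T(\Gamma_m-R^TR).
\label{eq:cancel}
\end{align}

Put $\Psi=J'^H-J^H$ and $\hat J=P_{m+1}J'=J+\Psi+R$.
Write $e^\Omega=I+\Omega+\Omega\Phi\Omega$, where $\Phi=\sum_{i\ge0}\Omega^i/(i+2)!$ is bounded.
The term $R$ cancels by (\ref{eq:cancel}), and we obtain
\begin{align}
P_mJ'-J=\Psi+\mathcal E,\qquad
\mathcal E=\tfrac12\Xi^T(\Gamma_m-R^TR)+\Omega(\Psi+R)+\Omega\Phi\,\Omega\hat J .
\end{align}
From (\ref{eq:gram})--(\ref{eq:cancel}) we get $\|\Omega\hat J\|\lesssim\eps_{m+2}$ and then, using (\ref{eq:scales}),
\begin{align}
\|D\mathcal E\|\lesssim\eps_{m+1}+\eps_{m+2}^2\lesssim\eps_{m+1},\qquad \|P_mJ_m'-J_m\|\lesssim\eps_{m+1}.
\label{eq:resid}
\end{align}

To continue the induction when $m\ge1$, let $J^V$ hold the rows $V_m$ of $J_m$. These rows are the same in both systems.
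By (\ref{eq:nested}) we have $J_{m-1}^B=(J_m-J^V)A_m^T$, likewise with primes, and $\|J^VA_m^T\|=\eps_m$. Thus
\begin{align}
R_{m-1}=\Psi A_m^T+\mathcal EA_m^T-(P_m-I)J^VA_m^T .
\end{align}
The nonzero rows of $\Psi A_m^T$ are $\dot u_{m-1}(z_k')-\dot u_{m-1}(z_k)$ for $k\in T_m$.
They are $O(|\psi_k|)$ by (\ref{eq:sizes}), because $T_m\subset B_m$.
So $\|D\Psi A_m^T\|=O(|y_m|)$.
Moreover $\|D(P_m-I)\|=O(1)$ by (\ref{eq:omega}).
With (\ref{eq:resid}) we obtain $\|DR_{m-1}\|\lesssim\eps_{m+1}$, which completes the induction.

The rotations applied after $\Omega_m$ do not spoil (\ref{eq:resid}).
Indeed, $D^{-1}J_m$ is bounded, so (\ref{eq:omega}) gives $\|(e^{\Omega_i}-I)J_m\|\lesssim\eps_{i+2}\le\eps_{m+1}$ for $i<m$.
Also, the columns $\cH_m$ of $e^{\Omega_i}-I$ vanish for $i>m$.
Telescoping the product $P=e^{\Omega_0}\cdots e^{\Omega_{g-1}}$ now yields, for $m<g$,
\begin{align}
\|PJ_m'-J_m\|\lesssim\eps_{m+1},\qquad
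\|\text{columns $\cH_m$ of }(P-I)D\|\lesssim\eps_{m+2},\qquad
\|P-I\|\lesssim\eps_{g+1}.
\label{eq:noise}
\end{align}
These three norms bound the noise coefficients of $e_m$, $y_m$ and $e_g$, respectively.

\emph{Step 3: The drift.}
Let $\lambda_m=\nu/\eps_m\in[1,S]$. On $T_g$ set $v=-\lambda_ge_g$.
For $m=g-1,\dots,0$, define $v$ on $\cH_m$ by $Dv=-\lambda_{m+1}y_m+f_m$, where
\begin{align}
f_m=\tilde J_m'(\tilde J_m'^T\tilde J_m')^{-1}\Big(\lambda_{m+1}\tilde J_m'^Ty_m-\lambda_me_m-(J_m'^B)^Tv-\iota_m\Big).
\end{align}
The right side uses $v$ only on $\cB_{m+1}$, where it is already defined.
The inverse is bounded by (\ref{eq:region}) and (\ref{eq:small}).
By (\ref{eq:ito}), the drift of $e_m$ is now exactly $-\lambda_me_m$.

Taylor's formula and (\ref{eq:sizes}) show that $e_m-\tilde J_m'^Ty_m$ equals the first block of $\rho_{m+1}$ up to $O(|y_m|^2)$.
Hence $\tilde J_m'^Ty_m=O(\eps_{m+1})$, with no logarithmic factor.
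Also $|\iota_m|=o(\nu)$ by (\ref{eq:scales}) and (\ref{eq:small}).
Starting from $|v_{T_g}|\le\nu$, downward induction on $m$ gives
\begin{align}
|f_m|=O(\Lambda_{m+1}\nu),\qquad |(Dv)_{\cH_m}|=O(\Lambda_m\nu).
\label{eq:drift}
\end{align}

\emph{Step 4: The coupling succeeds.}
The functions $P$ and $v$ are smooth in a neighborhood of the region (\ref{eq:region}).
So (\ref{eq:sde}) has a solution up to the first exit from the region. After the exit we set $P=I$ and $v=0$.

Suppose a process satisfies $dx=(-\lambda x+f)\,dt+\Upsilon\,d\theta$ until the exit, with $1\le\lambda\le S$ and $\|\Upsilon\|\le s$.
With probability $1-o(1)$ we have, for all $t\le\sigma^2$ up to the exit,
\begin{align}
|x(t)|\le|x(0)|+\frac{\sup|f|}{\lambda}+\frac{s\log S}{\sqrt\lambda}.
\label{eq:ou}
\end{align}
To see this, solve the linear equation.
For $t\in[i/\lambda,(i+1)/\lambda]$, the norm of the noise term is at most that of the stopped martingale $\int_0^te^{\lambda t'-i}\Upsilon\,d\theta(t')$, whose quadratic variation is $O(s^2/\lambda)$.
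The exponential martingale inequality and a union bound over $O(S)$ values of $i$ give (\ref{eq:ou}).

By (\ref{eq:scales}) we have $\eps_{m+1}/\sqrt{\lambda_m}\le\sqrt\nu\,\eps_m$ for $m\le g$, and $\nu$ is a negative power of $S$.
Inserting (\ref{eq:noise}) and (\ref{eq:drift}) in (\ref{eq:ou}) therefore gives
\begin{align}
|e_m|\le\big(\tfrac12+o(1)\big)\eps_m,\qquad |y_m|=O(\Lambda_{m+1}\eps_{m+1})=o(\Lambda_m\eps_{m+1}).
\end{align}
These bounds are strictly inside (\ref{eq:region}).
Hence an exit during the symbol has probability at most $\omega(Z)+o(1)$.

If there is no exit, the two noiseless outputs differ at all times by $\sqrt S\,|\rho_0|=O(\sqrt S\,\eps_0)=o(1)$.
Given the phase paths, the noisy outputs are then within $o(1)$ in total variation.

It remains to compare $\theta'$ with a true Brownian motion.
The process $\int P^Td\theta$ is a Brownian motion by L\'evy's theorem.
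By Girsanov's theorem \cite{KS}, the relative entropy of the law of $\theta'$ with respect to Brownian motion started at $\theta'(0)$ is at most $\frac12\E\int|v|^2dt\lesssim\nu^2$.
By Pinsker's inequality, replacing $\theta'$ with that Brownian motion changes the second output distribution by $o(1)$.
This proves Lemma \ref{lem:couple}, and with it Theorem \ref{thm:upper}.

\section{Conclusion}
\label{sec:conc}
We found how the capacity pre-log of the oversampled Wiener phase noise channel grows with the number $K$ of independent transmit oscillators of equal linewidth.
For rectangular pulses, generic gains, a fixed number $N$ of receive antennas and at least $\sqrt\SNR$ samples per symbol, it is of order $K^{1-1/(2N)}$.
For large $K$ this exceeds the pre-log with perfect oscillators by an arbitrarily large factor.
The gain persists for raised-cosine pulses and for any polynomial growth of the sampling rate.

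The results describe the limit of high SNR at fixed $K$, with a receiver bandwidth that grows with the SNR.
We have not optimized the constants. For $N=1$ and $\alpha=1/2$, the bound (\ref{eq:lower}) exceeds 1 only when $K>1024$.
We have not determined the exact pre-log, and our upper bound does not cover band-limited pulses.

\end{document}
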